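# What Is the Markov Property Worth to a Black Box? Structure-Agnostic Limits of Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust off-policy evaluation in a Markov decision process (MDP) combines an estimated occupancy ratio with an estimated $q$-function. If these have errors $\varepsilon_w$ and $\varepsilon_q$, the error from $N$ episodes is $O(N^{-1/2}+\varepsilon_w\varepsilon_q)$. We determine when this can be improved, given a known behavior policy and no smoothness or other model for the two functions. We first show that the condition $\varepsilon_w\varepsilon_q=o(N^{-1/2})$ is necessary for efficiency. Near any MDP with a bounded occupancy ratio and an irrelevant continuous state feature, once $\varepsilon_w\varepsilon_q\gg N^{-1/2}$, no estimator beats the efficiency bound of the *non-Markov* model, which is often infinite. We then find the minimax rate. When the occupancy ratio is bounded above and below, we obtain it up to constants. It is polynomially faster than the product rate and is asymmetric in the two errors. When the ratio is only bounded above, we obtain it up to logarithmic factors, using importance weights that look back a state-dependent number of steps.

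## 1. Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from episodes logged under a behavior policy. Weighting each reward by the product of all earlier action-probability ratios gives an unbiased estimate, but the variance can be infinite. In an MDP this product can be replaced by a ratio $w$ of state occupancies, which is often bounded (Liu et al. 2018). However, $w$ depends on the dynamics, so it must be learned even when both policies are known.

Double reinforcement learning (DRL; Kallus and Uehara 2020, 2022) reduces the cost of learning $w$ by also learning the $q$-function. Its bias is at most a constant times the product of the two errors. It attains the efficiency bound of the MDP model when that product is $o(N^{-1/2})$, whatever methods produced the estimates.

Is the product term a feature of this estimator or of the problem? For average treatment effects with an unknown propensity score, it is unavoidable (Jin and Syrgkanis 2025). That result does not cover logged data with known action probabilities, where the one-step problem has an unbiased root-$N$ estimator. To our knowledge, the question has remained open for MDPs.

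In this paper we answer it, both for efficiency and for rates. Table 1 summarizes the results.

| Setting | Conditions | Best achievable |
|---|---|---|
| Near a fixed MDP | $\sqrt N\varepsilon_w\varepsilon_q\to0$ | Markov efficiency bound |
| Near a fixed MDP | $\sqrt N\varepsilon_w\varepsilon_q\to\infty$ | No better than the non-Markov bound, with equality if $\gamma C<1$ |
| Worst case | $\gamma C>1$, $1/K\le w\le K$ | Rate (4), up to constants |
| Worst case | $\gamma C>1$, $w\le K$ | Rate (5), up to logarithms |

*Table 1. Here $\gamma$ is the discount factor and $C$ bounds the one-step policy ratio.*

The lower bounds rest on one observation. A large state space can carry a faint record of past actions that the analyst cannot decode. Writing the record perturbs only $w$, and reading it perturbs $q$. The data then look non-Markov, by an amount proportional to the product of the two perturbations.

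### 1.1. Organization

Sections 1.2–1.4 define the problem and review related work. Section 2 gives the efficiency bounds. Section 3 introduces look-back estimators, and Section 4 gives the minimax rates. Section 5 concludes. All proofs are in the appendices.

### 1.2. Problem Setup and Notation

An MDP $M$ has a standard Borel state space $\mathcal S$, a finite action set, an initial law $p_0$, and a kernel $p(dr,ds'\mid s,a)$ with $r\in[0,1]$. Both $p_0$ and $p$ are unknown. The behavior policy $\pi_b$ and the target policy $\pi_e$ are known, with
$$\eta(s,a)=\pi_e(a\mid s)/\pi_b(a\mid s)\le C.$$
Fix $C>1$, $K>1$ and $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$.

We observe $N\ge2$ independent episodes generated by $\pi_b$. An episode consists of $(s_t,a_t,r_t,s_{t+1})$ for $0\le t\le T$, where $T$ is independent of the process and $\Pr(T\ge t)=\gamma^t$. Thus the discount factor is the continuation probability.

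Let $q$ and $v$ be the discounted action-value and value functions of $\pi_e$. The estimand is
$$\rho=\mathrm E_{p_0}[v(s_0)].$$
Let $\mu$ and $d$ be the laws of $s_T$ under $\pi_b$ and $\pi_e$. These are the normalized discounted occupancies. The occupancy ratio $w$ is the density of $d$ with respect to $\mu$. We write
$$\eta_t=\eta(s_t,a_t),\qquad \nu_t=\eta_0\cdots\eta_t,\qquad \nu_{-1}=1,\qquad \delta_t=r_t+\gamma v(s_{t+1})-q(s_t,a_t).$$

Expectations are under $\pi_b$ unless written $\mathrm E_e$. The state transition operator of $\pi_e$ is $P$, and $\mathbb P_N$ is the average over episodes. For a measure $\lambda$, we write $\lambda f=\int f\,d\lambda$ and $\|f\|_\lambda^2=\lambda f^2$. Constants in $\lesssim$ and $\asymp$ depend only on $(\gamma,C,K)$ unless stated otherwise.

### 1.3. Structure-Agnostic Risk

The analyst is given functions $\hat w$ with values in $[0,K]$ and $\hat q$ with values in $[0,H]$, for example fitted on separate data. We treat them as fixed. Let $\hat v$ be the $\pi_e$-average of $\hat q$, and let $\hat\delta_t$ be $\delta_t$ with $(\hat q,\hat v)$ in place of $(q,v)$.

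A *design* consists of the state and action spaces, the two policies, and $(\hat w,\hat q)$. For $\varepsilon_w,\varepsilon_q\in(0,1]$, let
$$\mathcal M=\{M:\ \|\hat w-w\|_\mu\le\varepsilon_w,\ \ \|\hat q-q\|_{\mu\times\pi_b}\le\varepsilon_q\},$$
where $w$, $q$ and $\mu$ are those of $M$. For $\mathcal C\subseteq\mathcal M$, the structure-agnostic risk (Balakrishnan et al. 2023) is
$$R_N(\mathcal C)=\inf_{\hat\rho}\sup_{M\in\mathcal C}\big(\mathrm E_M(\hat\rho-\rho)^2\big)^{1/2}.$$
The estimator may depend on the design and on $\mathcal C$.

### 1.4. Summary of Related Literature

**Estimators.** The estimators relevant here have the form
$$\hat\rho=\mathbb P_N\Big[\hat v(s_0)+\sum_{t=0}^T W_t\,\eta_t\hat\delta_t\Big].\tag{1}$$
Taking $W_t=\nu_{t-1}$ gives the doubly robust (DR) estimator of Jiang and Li (2016). Taking $W_t=\nu_{t-1}1\{t<k\}$ gives the truncated versions used by Thomas and Brunskill (2016). Taking $W_t=\hat w(s_t)$ gives DRL. Uehara et al. (2021) and van der Laan and Kallus (2026) give conditions under which the nuisance functions can be learned. We take their errors as given.

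Yuan et al. (2021) proposed evaluating the occupancy ratio a fixed number of steps in the past and multiplying by the intervening policy ratios. They also gave a doubly robust version. Our fixed-depth estimator is theirs, and our contribution for it is the error bound and its optimality. The state-dependent depth in Section 3 appears to be new.

**Lower bounds.** Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) prove structure-agnostic optimality of first-order corrections for static functionals. Jin et al. (2025) show that non-Gaussian treatment noise permits improvements in a partially linear model. Hu and Wager (2023) give minimax rates for OPE in partially observed MDPs, without nuisance estimates.

Robins and Ritov (1997) showed that classical efficiency theory can mislead when smoothness is absent. Hiding information by randomly relabeling a large state space is a standard device, used in offline reinforcement learning by Foster et al. (2022) and Jia et al. (2024). Our task is to do this while keeping both $w$ and $q$ within prescribed distances of the given functions.

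## 2. Efficiency Bounds with Black-Box Nuisances

Define
$$V_{\rm MDP}=\operatorname{var}[v(s_0)]+\mathrm E\sum_{t=0}^Tw(s_t)^2\eta_t^2\delta_t^2,\qquad V_{\rm NMDP}=\operatorname{var}[v(s_0)]+\mathrm E\sum_{t=0}^T\nu_t^2\delta_t^2 .$$
These are the versions, for our sampling scheme, of the efficiency bounds for time-invariant Markov and for non-Markov decision processes (Kallus and Uehara 2022; see also Jiang and Li 2016). Since $w(s_T)=\mathrm E[\nu_{T-1}\mid s_T]$,
$$V_{\rm NMDP}-V_{\rm MDP}=\mathrm E\sum_{t=0}^T\big(\nu_{t-1}-w(s_t)\big)^2\eta_t^2\delta_t^2 .$$
The two agree only if the state determines the cumulative weight wherever there is noise.

Fix any MDP $M^\circ$ and pair of policies on a state space $\mathcal S_0$, with ratio $w^\circ\le K$ and $q$-function $q^\circ$. Append a feature $u\in[0,1)$ to the state. Under $M^\circ$ this feature is independent uniform noise, and the policies ignore it. Set $(\hat w,\hat q)=(w^\circ,q^\circ)$.

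Let $\mathcal M_\zeta$ contain those $M\in\mathcal M$ that are close to $M^\circ$ in the original coordinates. Precisely, the law of $s_0$, and the law of $(r,s')$ given any $(s,u,a)$, must be within total variation $\zeta$ of their laws under $M^\circ$. Put
$$\underline V=\lim_{\zeta\downarrow0}\liminf_{N\to\infty}N R_N(\mathcal M_\zeta)^2,\qquad \overline V=\lim_{\zeta\downarrow0}\limsup_{N\to\infty}N R_N(\mathcal M_\zeta)^2 .$$

**Theorem 1 (Necessity of the product condition).** *Suppose $\varepsilon_w,\varepsilon_q\to0$ and $\sqrt N\min(\varepsilon_w,\varepsilon_q)\to\infty$. Evaluate $V_{\rm MDP}$ and $V_{\rm NMDP}$ at $M^\circ$.*

*(a) If $\sqrt N\varepsilon_w\varepsilon_q\to0$, then $\underline V=\overline V=V_{\rm MDP}$.*

*(b) If $\liminf\sqrt N\varepsilon_w\varepsilon_q>0$ and $V_{\rm NMDP}>V_{\rm MDP}$, then $\underline V>V_{\rm MDP}$.*

*(c) If $\sqrt N\varepsilon_w\varepsilon_q\to\infty$, then $\underline V\ge V_{\rm NMDP}$, including when $V_{\rm NMDP}=\infty$. If also $\gamma C<1$, then $\underline V=\overline V=V_{\rm NMDP}$.*

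Part (a) is the known efficiency of DRL, restated for comparison. Part (b) shows that its rate condition cannot be weakened by any estimator. Part (c) shows that beyond this condition the whole efficiency gain from the Markov property disappears, although every process in $\mathcal M_\zeta$ is a time-invariant MDP.

**Remark 1 (Root-$N$ estimation).** Suppose $\pi_e$ is deterministic, $\pi_b$ selects its action with probability $1/C\le\gamma$, and $\mathrm E[\delta_t^2\mid s_t,a_t]$ is bounded away from zero. Then $V_{\rm NMDP}=\infty$. In this case root-$N$ estimation over $\mathcal M_\zeta$ is possible if and only if $\varepsilon_w\varepsilon_q=O(N^{-1/2})$, even when $w^\circ\equiv1$.

**Remark 2 (The extra feature).** Some richness of the state space is needed, since on a fixed finite space one can learn the model directly. The feature $u$ represents a covariate that happens to be irrelevant but is not known to be.

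## 3. Look-Back Estimators

Choose a maximal depth $L$, thresholds $\tau_0,\dots,\tau_L\in[0,\infty]$ with $\tau_L=0$, and switches $z_0,\dots,z_L\in\{0,1\}$. At time $t$, look back until the estimated ratio passes its threshold:
$$\ell_t=\min\{0\le\ell\le\min(t,L):\ \hat w(s_{t-\ell})\ge\tau_\ell\}.$$
The *look-back estimator* is (1) with
$$W_t=\begin{cases}z_{\ell_t}\,\hat w(s_{t-\ell_t})\,\eta_{t-\ell_t}\cdots\eta_{t-1}&\text{if }\ell_t\text{ exists},\\ \nu_{t-1}&\text{otherwise.}\end{cases}\tag{2}$$
The *fixed-depth estimator* $\hat\rho_k$ has $L=k$, $z_k=1$ and $\tau_\ell=\infty$ for $\ell<k$. In particular, $\hat\rho_0$ is DRL.

Looking back discounts the error in $\hat w$ and adds variance. States with small $\hat w$ are where its relative error can be largest. They also carry little target mass, so looking past them is cheap.

Put $m_\ell=\min\{1,\tau_{\ell-1}+\varepsilon_w\}$ for $1\le\ell\le L$.

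**Lemma 1 (Bias).** *For $M\in\mathcal M$, we have $\mathrm E\hat\rho-\rho=H\sum_{\ell=0}^LB_\ell$, where $B_\ell=0$ if $\tau_\ell=\infty$, and the following hold.*

*(i) If $z_\ell=1$, then $|B_\ell|\lesssim\gamma^\ell\varepsilon_w$. If $z_0=1$, then $|B_0|\lesssim\varepsilon_w\varepsilon_q$.*

*(ii) If $w\le K$, $z_\ell=1$ and $0<\tau_\ell<\infty$, then $|B_\ell|\lesssim\gamma^\ell\varepsilon_w^2/\tau_\ell+\sqrt{\gamma^\ell/\tau_\ell}\;\varepsilon_w\varepsilon_q$.*

*(iii) If $w\le K$, $z_\ell=0$ and $\ell\ge1$, then $|B_\ell|\lesssim\sqrt{\gamma^\ell m_\ell}\;\varepsilon_q$.*

*(iv) If $1/K\le w\le K$ and $z_\ell=1$, then $|B_\ell|\lesssim\gamma^{\ell/2}\varepsilon_w\varepsilon_q$.*

**Lemma 2 (Variance).** *For $M\in\mathcal M$, the fixed-depth and general look-back estimators satisfy*
$$\sqrt{N\operatorname{var}\hat\rho_k}\lesssim\sum_{t=0}^k(\gamma C)^{t/2},\qquad N\operatorname{var}\hat\rho\lesssim(L+1)\Big(1+\sum_{\ell=1}^L(\gamma C)^\ell m_\ell\Big).\tag{3}$$

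## 4. Minimax Rates

If $\gamma C<1$, DR has error $O(N^{-1/2})$. If $\gamma C=1$, Lemmas 1 and 2 give error $O(N^{-1/2}\log N)$ at a depth of order $\log N$. We therefore assume $\gamma C>1$ throughout this section.

### 4.1. Rates under Two-Sided Overlap

Let $R_N^{\pm}$ be the supremum over designs of $R_N(\{M\in\mathcal M:1/K\le w\le K\})$. This restriction concerns states only, so deterministic target policies are allowed. Define
$$\beta_1=\frac{\log(\gamma C)}{\log C},\qquad \beta_2=\frac{\log(\gamma C)}{\log(C/\gamma)},\qquad 0<\beta_2<\beta_1<1 .$$

**Theorem 2 (Minimax rate, two-sided overlap).**
$$R_N^{\pm}\asymp\frac1{\sqrt N}\min\Big\{\big(1+\sqrt N\varepsilon_w\varepsilon_q\big)^{\beta_1},\ \big(1+\sqrt N\varepsilon_w\big)^{\beta_2}\Big\}.\tag{4}$$
*A fixed-depth estimator attains this rate.*

The DRL guarantee is the first expression with $\beta_1$ replaced by $1$. Hence the product rate is suboptimal whenever $\sqrt N\varepsilon_w\varepsilon_q\to\infty$. The second expression shows that the optimal rate is not a function of the product alone. For a fixed product, accuracy in $\hat w$ is worth at least as much as accuracy in $\hat q$, and sometimes more.

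**Example 1.** Let $\gamma=0.9$, $C=1.25$ and $\varepsilon_w=\varepsilon_q=N^{-1/6}$. The DRL guarantee is $N^{-1/3}$. For optimally truncated DR, Lemma 1(iii) and the fixed-depth variance bound give about $N^{-0.32}$. The minimax rate is about $N^{-0.41}$.

### 4.2. Rates under One-Sided Overlap

The more common assumption is only that $w\le K$. Let $R_N^{+}$ be the supremum over designs of $R_N(\{M\in\mathcal M:w\le K\})$. Define
$$\bar R=\frac1{\sqrt N}+\sup_{\substack{k\in\{0,1,\dots\}\\ \omega\in[\varepsilon_w,1]}}\min\left\{\sqrt{\frac{\omega(\gamma C)^k}{N}},\ \ \varepsilon_w\varepsilon_q,\ \ \gamma^k\varepsilon_w,\ \ \sqrt{\gamma^k\omega}\,\varepsilon_q,\ \ \frac{\gamma^k\varepsilon_w^2}{\omega}+\sqrt{\frac{\gamma^k}{\omega}}\,\varepsilon_w\varepsilon_q\right\}.\tag{5}$$

**Theorem 3 (Minimax rate, one-sided overlap).**
$$\bar R/\log N\ \lesssim\ R_N^{+}\ \lesssim\ \bar R\log N .$$
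*A look-back estimator attains the upper bound.*

To read (5), consider a region where the ratio is about $\omega$ and whose consequences appear $k$ steps later. The first entry is the noise of importance weighting through that region. The other four are the biases in Lemma 1. The analyst picks the smallest cost, and nature picks the worst region.

**Corollary 1 (When the product rate is optimal).** *Let $\varepsilon_w=N^{-x_w}$ and $\varepsilon_q=N^{-x_q}$, with $x_w,x_q>0$ and $x_w+x_q<1/2$.*

*(a) If $1-2(x_w+x_q)\le\min(x_w,x_q)\,\dfrac{\log(\gamma^2C)}{\log(1/\gamma)}$, then $R_N^+\gtrsim\varepsilon_w\varepsilon_q/\log N$.*

*(b) If $x_q<(1/2-x_w)(1-\beta_2)$, then $R_N^+$ is smaller than $\varepsilon_w\varepsilon_q$ by a power of $N$.*

Thus, when $\gamma^2C>1$, DRL is nearly optimal in a band of rates just slower than root-$N$. This also shows that the lower bound on $w$ cannot be removed from Theorem 2.

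## 5. Conclusions

We characterized what black-box estimates of the occupancy ratio and the $q$-function can deliver in OPE. The product condition is necessary for efficiency, and well beyond it the Markov property no longer lowers the efficiency bound. The product *rate*, in contrast, can often be improved by using several consecutive transitions.

Our results assume a known behavior policy and treat $(\gamma,C,K)$ as constants. We have not determined the logarithmic factors in Theorem 3 or the exact constant in Theorem 1(b).

## References

Balakrishnan S, Kennedy EH, Wasserman L (2023) The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Foster DJ, Krishnamurthy A, Simchi-Levi D, Xu Y (2022) Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.

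Hu Y, Wager S (2023) Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51.

Jia Z, Rakhlin A, Sekhari A, Wei CY (2024) Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.

Jiang N, Li L (2016) Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.

Jin J, Mackey L, Syrgkanis V (2025) It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv preprint.

Jin J, Syrgkanis V (2025) Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *COLT*.

Kallus N, Uehara M (2020) Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR* 21.

Kallus N, Uehara M (2022) Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research* 70. arXiv:1909.05850.

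Liu Q, Li L, Tang Z, Zhou D (2018) Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.

Robins JM, Ritov Y (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16:285–319.

Thomas P, Brunskill E (2016) Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

Uehara M, Imaizumi M, Jiang N, Kallus N, Sun W, Xie T (2021) Finite sample analysis of minimax offline reinforcement learning: Completeness, fast rates and first-order efficiency. arXiv:2102.02981.

van der Laan L, Kallus N (2026) Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

Yuan C, Chandak Y, Giguere S, Thomas PS, Niekum S (2021) SOPE: Spectrum of off-policy estimators. *NeurIPS*.

## Appendix A. Technical Background

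### A.1. Two Standard Inequalities

**Le Cam** (Tsybakov 2009, Chapter 2). Suppose two laws for the data have Kullback–Leibler divergence at most $1/2$, and their estimands differ by $2D$. Then every estimator has root mean squared error at least $D/2$ under one of them.

**Van Trees** (Gill and Levit 1995). Consider $N$ independent observations from a smooth family indexed by $\theta\in[-t_1,t_1]\times[-t_2,t_2]$. Let the Fisher information $I(\theta)$ be continuous and the estimand $\rho(\theta)$ be continuously differentiable. Let $\Pi$ have density $\prod_i t_i^{-1}\cos^2(\pi\theta_i/2t_i)$. For every estimator and every nonzero $x\in\mathbb R^2$,
$$\sup_\theta\mathrm E_\theta(\hat\rho-\rho(\theta))^2\ge\frac{\big(\int x^\top\nabla\rho\,d\Pi\big)^2}{N\int x^\top I x\,d\Pi+\pi^2\sum_ix_i^2/t_i^2}.\tag{6}$$

### A.2. Hiding a Label in a Continuous Feature

A *latent MDP* has state $(s,h)\in\mathcal S_0\times\mathcal H$, where the label set $\mathcal H$ is finite. The policies and $(\hat w,\hat q)$ do not depend on $h$.

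We encode it on $\mathcal S_0\times[0,1)$ as follows. Identify $\mathcal H$ with $\mathbb Z_m$. Cut $[0,1)$ into $J$ equal blocks, and each block into $m$ equal cells. Given a key $\xi\in\mathbb Z_m^J$, assign the label $j-\xi_i$ to cell $j$ of block $i$. The encoded MDP decodes $h$ from $u$, applies the latent kernel, and draws the next $u$ uniformly among the points carrying the next label. The initial state is encoded in the same way.

Under either policy, $u$ is uniform on its label set given $(s,h)$. So an encoding has the same value, nuisance errors and range of $w$ as the latent MDP. It also has the same conditional laws of $(r,s')$.

**Lemma 3 (Labels can be erased).** *The minimax risk over all encodings of a family of latent MDPs is at least the minimax risk over that family when the labels are erased from the data.*

*Proof.* Clip estimators to $[0,H]$, and draw $\xi$ uniformly. Each observed $u$ consists of a uniform block $i$, the cell $h+\xi_i$, and a uniform position in that cell. If all observed blocks are distinct, the cells are independent and uniform, whatever the latent episodes are.

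Hence the data can be coupled with the erased episodes plus independent uniform features, so that the two agree unless a block repeats. Let $n$ be the number of observed states. A repeat has probability at most $\mathrm E[n^2]/J$, and $\mathrm E[n^2]$ is finite and independent of the MDP.

Feeding uniform features to any estimator therefore gives a randomized estimator for the erased data. Its mean squared error exceeds the average over $\xi$ by at most $H^2\mathrm E[n^2]/J$. Let $J\to\infty$. ∎

## Appendix B. Proofs

### Proof of Lemma 1

Let
$$\Delta(s)=\mathrm E[\eta_t\hat\delta_t\mid s_t=s]=(\gamma P-I)(\hat v-v)(s),\qquad |\Delta|\le H.$$
Since $d=(1-\gamma)p_0+\gamma dP$, the choice $W_t=\nu_{t-1}$ in (1) has mean $p_0\hat v+H\,d\Delta=\rho$. The bias is therefore $\sum_t\gamma^t\mathrm E[(W_t-\nu_{t-1})\Delta(s_t)]$.

The event $\{\ell_t=\ell\}$ depends only on $s_{t-\ell},\dots,s_t$, in the same way for all $t\ge\ell$. Define
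$$Q_\ell(s)=\mathrm E_e[1\{\ell_\ell=\ell\}\Delta(s_\ell)\mid s_0=s].$$
On $\{\ell_t=\ell\}$, with $j=t-\ell$,
$$W_t-\nu_{t-1}=\big(z_\ell\hat w(s_j)-\nu_{j-1}\big)\eta_j\cdots\eta_{t-1}.$$
Condition on the history through $s_j$ and sum over $j$. This gives the claimed decomposition with
$$B_\ell=\gamma^\ell\,\mu\big[(z_\ell\hat w-w)Q_\ell\big].$$
Here $|Q_\ell|\le P^\ell|\Delta|\le H$, and $Q_\ell=0$ on $\{\hat w<\tau_\ell\}$.

As measures, $\gamma\,dP\le d$ and $\gamma\,\mu P\le C\mu$. Also $\|\hat v-v\|_\mu\le\sqrt C\varepsilon_q$. Jensen's inequality then gives
$$\|\Delta\|_\mu\lesssim\varepsilon_q,\qquad\text{and, if }w\le K,\qquad\big\|P^\ell|\Delta|\big\|_d\le\gamma^{-\ell/2}\|\Delta\|_d\lesssim\gamma^{-\ell/2}\varepsilon_q.\tag{7}$$
Parts (i) and (iv) follow by Cauchy–Schwarz, using $\mu\le Kd$ for (iv).

For (ii), split $\{\hat w\ge\tau_\ell\}$ into two sets. Where $w<\tau_\ell/2$, we have $|\hat w-w|\le2(\hat w-w)^2/\tau_\ell$. This set contributes at most $2H\gamma^\ell\varepsilon_w^2/\tau_\ell$. Where $w\ge\tau_\ell/2$, we have $\mu\le2d/\tau_\ell$. This set contributes at most $\gamma^\ell\varepsilon_w\sqrt{2/\tau_\ell}\,\|Q_\ell\|_d$, and (7) applies.

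For (iii), put $A_\ell=\{\hat w<\tau_{\ell-1}\}$. Since $d(A_\ell)\le\mu[\hat w1_{A_\ell}]+\varepsilon_w$, we have $d(A_\ell)\le m_\ell$. The event $\{\ell_\ell=\ell\}$ forces $s_1\in A_\ell$, so
$$|B_\ell|\le\gamma^\ell(dP)\big[1_{A_\ell}P^{\ell-1}|\Delta|\big]\le\gamma^{\ell-1}\sqrt{m_\ell}\,\big\|P^{\ell-1}|\Delta|\big\|_d .$$
Now apply (7). ∎

### Proof of Lemma 2

Since $|\eta_t\hat\delta_t|\le CH$, Minkowski's inequality gives
$$\sqrt{N\operatorname{var}\hat\rho}\lesssim1+\sum_{t\ge0}\big(\gamma^t\mathrm EW_t^2\big)^{1/2}.\tag{8}$$
At fixed depth $k$, we have $\mathrm EW_t^2\le K^2C^{\min(t,k)}$, because $\mathrm E[\eta_t^2\mid s_t]\le C$. This proves the first bound.

For the second, suppose $\ell_t=\ell\ge1$ and put $j=t-\ell$. Then
$$W_t^2\le KC^\ell\,\hat w(s_j)\,\eta_j\cdots\eta_{t-1}\,1\{s_{j+1}\in A_\ell\}.$$
If $\ell_t$ does not exist, then $t<L$ and $s_0\in A_{t+1}$. Summing over $t$,
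$$\sum_t\gamma^t\mathrm EW_t^2\le HK^2+HK\sum_{\ell=1}^L(\gamma C)^\ell\mu[\hat w\,P1_{A_\ell}]+\sum_{t<L}(\gamma C)^tp_0(A_{t+1}).$$
We have $\mu[\hat wP1_{A_\ell}]\le d(A_\ell)/\gamma+\varepsilon_w\lesssim m_\ell$ and $p_0(A_\ell)\le Hm_\ell$. The right side is thus $\lesssim1+\sum_\ell(\gamma C)^\ell m_\ell$.

Finally, $W_t\le KC^L$ always. For a suitable $t_0\lesssim L+1$, the terms of (8) with $t>t_0$ therefore sum to $O(1)$. Apply Cauchy–Schwarz to the remaining terms. ∎

### Proof of Theorem 1

In this proof, $v$ and $\delta_t$ refer to $M^\circ$, whose value is $\rho^\circ$.

**Upper bounds.** DRL has bias $O(\varepsilon_w\varepsilon_q)$ by Lemma 1(i), and DR is unbiased. Under $M^\circ$ the summands in (1) are martingale differences. The per-episode variances are therefore $V_{\rm MDP}$ and $V_{\rm NMDP}$, respectively.

Truncate either sum at $t=m$. The result is a bounded function that ignores $u$, and its law under $M\in\mathcal M_\zeta$ is within $(m+2)\zeta$ of its law under $M^\circ$. As in (8), the discarded part has $L^2$ norm $\lesssim\sum_{t>m}\gamma^{t/2}$ for DRL and $\lesssim\sum_{t>m}(\gamma C)^{t/2}$ for DR, uniformly in $M$. Letting $\zeta\to0$ and then $m\to\infty$ proves the upper bounds in (a) and (c).

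**Construction for the lower bounds.** Fix $k$. Constants may now also depend on $k$. The label is an array
$$h=(h^{j,i})_{0\le i\le j\le k}$$
of signs. Each row $j$ is a delay line of length $j$. Initially the signs are independent of each other and of $s_0$. The entries $h^{j,0}$ have mean $\alpha>0$, and all other entries have mean zero.

After action $a$ in state $(s,h)$, update the entries independently of each other and of $(r,s')$:

- The new $h^{j,0}$ is a fresh uniform sign.
- The new $h^{j,i+1}$ copies the old $h^{j,i}$ with probability $\eta(s,a)/C$, and is a fresh uniform sign otherwise.

For $\theta=(\theta_1,\theta_2)$, multiply the initial law of $s_0$ under $M^\circ$ by $1+(\theta_1+\theta_2)(v(s_0)-\rho^\circ)$. Multiply the law of $(r,s')$ by
$$1+\eta(s,a)\,\delta(s,a,r,s')\Big(\theta_1w^\circ(s)+\frac{\theta_2}{\alpha}\sum_{j=0}^kC^jh^{j,j}\Big).\tag{9}$$
Both perturbations have mean zero. They define a time-invariant latent MDP $M_\theta$ when $\alpha$, $|\theta_1|$ and $|\theta_2|/\alpha$ are small.

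**The erased likelihood.** For either policy, consider the reference law in which the observed path follows $M^\circ$ and the array follows the update rule. The law under $M_\theta$ is obtained from it by multiplying by the initial factor and the factors (9).

Condition on the observed path under the reference law. The entry $h_t^{j,i}$ belongs to a diagonal indexed by $(j,t-i)$. Different diagonals are independent, and
$$\mathrm E[h^{j,i}_t\mid\text{path}]=\alpha\,\nu_{t-1}C^{-t}\,1\{i=t\}.$$
Each diagonal enters (9) at exactly one time, when it reaches $i=j$. The conditional expectation of the product therefore factorizes. Through step $t$, the erased path has likelihood ratio
$$\Lambda_t=\big[1+(\theta_1+\theta_2)(v(s_0)-\rho^\circ)\big]\prod_{n=0}^t\Big[1+\delta_n\big(\theta_1w^\circ(s_n)\eta_n+\theta_2\nu_n1\{n\le k\}\big)\Big]\tag{10}$$
with respect to $M^\circ$. This holds under both policies and does not involve $\alpha$.

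**Nuisance errors.** By (9), the Bellman residual of $q^\circ$ in $M_\theta$ is uniformly $O(|\theta_1|+|\theta_2|/\alpha)$. Hence
$$\|q-q^\circ\|_\infty\lesssim|\theta_1|+|\theta_2|/\alpha.\tag{11}$$

The array $h_t$ lies on diagonals that have not been read before time $t$. So the path through $s_t$, together with $h_t$, has density
$$\Gamma_t=\Lambda_{t-1}\prod_{j=t}^k\big(1+\alpha\,\nu_{t-1}C^{-t}h_t^{j,t}\big)$$
with respect to $M^\circ$ and an independent uniform array. Empty products equal one. For small parameters,
$$|\log\Gamma_t|\lesssim\alpha+|\theta_2|+(t+1)|\theta_1|.$$
Since $T$ is geometric, under this product law and either policy,
$$\mathrm E(\Gamma_T-1)^4\lesssim(\alpha+|\theta_1|+|\theta_2|)^4,\qquad \mathrm E\,\Gamma_T^{-2}\lesssim1 .$$

Let $g_b$ and $g_e$ be the conditional means of $\Gamma_T$ given $(s_T,h)$ under the two policies. Let $\bar\mu$ be $\mu^\circ$ times the uniform law on arrays. In $M_\theta$ we have $\mu=g_b\bar\mu$ and $w=w^\circ g_e/g_b$, so
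$$\|w-w^\circ\|_\mu^2=\bar\mu\Big[\frac{(w^\circ)^2(g_e-g_b)^2}{g_b}\Big]\le\Big(\bar\mu\big[(w^\circ)^4(g_e-g_b)^4\big]\;\bar\mu\big[g_b^{-2}\big]\Big)^{1/2}.$$
Use $(g_e-g_b)^4\le8(g_e-1)^4+8(g_b-1)^4$. Bound $(w^\circ)^4$ by $K^3w^\circ$ in the first term and by $K^4$ in the second. Conditional Jensen then yields
$$\|w-w^\circ\|_\mu\lesssim\alpha+|\theta_1|+|\theta_2|.\tag{12}$$

For a small constant $c$, take
$$\alpha=c\,\varepsilon_w,\qquad |\theta_1|\le t_1=c\min(\varepsilon_w,\varepsilon_q),\qquad|\theta_2|\le t_2=c^2\varepsilon_w\varepsilon_q .$$
By (9), (11) and (12), for each $\zeta>0$ all encodings of these MDPs lie in $\mathcal M_\zeta$ once $N$ is large.

**Scores and derivatives.** By Lemma 3, it suffices to bound the risk in the fixed family with episode density $\Lambda_T$. Its scores at zero are
$$\phi_1=v(s_0)-\rho^\circ+\sum_{t\le T}w^\circ(s_t)\eta_t\delta_t,\qquad\phi_2=v(s_0)-\rho^\circ+\sum_{t\le\min(T,k)}\nu_t\delta_t .$$
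By martingale orthogonality, $\mathrm E\phi_1^2=V_{\rm MDP}$, and $V_k:=\mathrm E\phi_2^2$ increases to $V_{\rm NMDP}$ as $k\to\infty$.

The estimand is $\rho(\theta)=\sum_t\gamma^t\mathrm E^\circ_e[\Lambda_tr_t]$. For a constant $A$, both $\Lambda_t$ and its gradient are $O((t+1)e^{A|\theta|t})$. Dominated convergence shows that $\rho$ is continuously differentiable and $I$ is continuous near zero.

Let $c_t$ be bounded and determined by the history through $a_t$. A score term $c_t\delta_t$ contributes
$$\mathrm E_e^\circ\Big[c_t\delta_t\sum_{n\ge t}\gamma^nr_n\Big]=\gamma^t\mathrm E^\circ_e[c_t\delta_t^2]$$
to the derivative of $\rho$. The initial factor contributes $\operatorname{var}[v(s_0)]$. Substituting the two choices of $c_t$ and changing measure to $\pi_b$ gives $\nabla\rho(0)=(V_{\rm MDP},V_k)$.

**Applying van Trees.** We have $t_1,t_2\to0$ and $Nt_1^2\to\infty$. Taking $x=(1,0)$ in (6) gives $\underline V\ge V_{\rm MDP}$, which completes (a).

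In case (c), $Nt_2^2\to\infty$. Taking $x=(0,1)$ gives $\underline V\ge V_k$ for every $k$, which completes (c).

In case (b), choose $k$ with $V_k>V_{\rm MDP}$, and let $B=\limsup\pi^2/(Nt_2^2)<\infty$. Taking $x=(1,y)$ with $y>0$ gives
$$\underline V\ge\frac{(V_{\rm MDP}+yV_k)^2}{(\sqrt{V_{\rm MDP}}+y\sqrt{V_k})^2+By^2}.$$
If $V_{\rm MDP}=0$, this is positive. Otherwise it equals $V_{\rm MDP}$ at $y=0$, where its derivative is $2(V_k-\sqrt{V_kV_{\rm MDP}})>0$. ∎

### A Two-Point Construction for Theorems 2 and 3

Put $c_0=(1-1/K)/2$.

**Lemma 4.** *Let $\gamma C>1$, $k\ge1$ and $\omega\in(0,1]$. Let $f_0=c_0\omega$ and $f_1,\dots,f_k\in[f_0,c_0]$. Let $\lambda_0,\dots,\lambda_k$ be laws on a finite set $\mathcal H$ with $\lambda_0\le K\lambda_j$. Let $y:\mathcal H\to[-1/4,1/4]$ satisfy $\lambda_jy=0$ for $j\ge1$, and put $D=\gamma^kf_0\,\lambda_0y$.*

*There are a design and two latent MDPs with $w\le K$ and*
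$$\|\hat w-w\|_\mu^2\lesssim\omega^2\sum_{t=1}^k\frac{\gamma^t}{f_t}\max_{j\le t}\chi^2(\lambda_0\|\lambda_j),\qquad\|\hat q-q\|^2_{\mu\times\pi_b}\lesssim\sum_{j=0}^k\gamma^{2k-j}f_j\,\lambda_j(y^2).\tag{13}$$
*If $0<D\le\sqrt{f_0(\gamma C)^k/(44N)}$, their minimax risk with labels erased is at least $D/2$.*

*Proof.* There are two actions. The target policy always takes action 1, and the behavior policy takes it with probability $\kappa=1/C$. The observed state is a clock $t\le k$ and a flag, *in* or *out*. After time $k$ the process enters one absorbing state. Only *in* states carry a nontrivial label.

Initially the flag is *in* with probability $f_0$, with a label drawn from $\lambda_0$. Action 1 advances the clock and keeps the flag and label. Action 0 advances the clock to $t$ and redraws both: the flag is *in* with probability $f_t$, with a label drawn from $\lambda_t$.

All rewards are Bernoulli$(1/2)$ except at $(k,\textit{in},h)$. There they are Bernoulli$(1/2\pm y(h))$, and the sign distinguishes the two MDPs. Their values are $H/2\pm D$.

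*The ratio.* Under $\pi_b$, let $F_t$ be the probability of *in* at time $t$, and let $\bar\lambda_t$ be the conditional label law. Then
$$F_t\bar\lambda_t=\kappa^tf_0\lambda_0+(1-\kappa)\sum_{j=1}^t\kappa^{t-j}f_j\lambda_j.\tag{14}$$
Thus $f_0\le F_t\le c_0$ and $F_t\ge(1-\kappa)f_t$. The ratios are
$$w(t,\textit{in},h)=\frac{f_0\lambda_0(h)}{F_t\bar\lambda_t(h)}\le K,\qquad w(t,\textit{out})=\frac{1-f_0}{1-F_t}\le K,$$
and $w=1$ at the absorbing state. Set $\hat w(t,\textit{in})=f_0/F_t$, and $\hat w=w$ elsewhere. Then
$$\|\hat w-w\|_\mu^2=(1-\gamma)\sum_{t=1}^k\gamma^t\frac{f_0^2}{F_t}\chi^2(\lambda_0\|\bar\lambda_t).$$
Convexity of $\chi^2$ gives the first bound in (13).

*The $q$-function.* Set $\hat q\equiv H/2$. Because $\lambda_jy=0$ for $j\ge1$, we have $|q-\hat q|\le\gamma^{k-t}|y(h)|$ at $(t,\textit{in},h)$, and $q=\hat q$ elsewhere. Its squared error is at most $\sum_t\gamma^{2k-t}F_t\bar\lambda_t(y^2)$. Insert (14) and use $\kappa/\gamma<1$ to obtain the second bound.

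*Indistinguishability.* With labels erased, the two episode laws differ only in $r_k$. They differ there only if the episode starts *in*, has $T\ge k$, and begins with $k$ copies of action 1. This event has probability $f_0(\gamma/C)^k$. On it, $r_k$ is Bernoulli$(1/2\pm\lambda_0y)$, and these two laws have divergence at most $22(\lambda_0y)^2$. The total divergence is at most
$$\frac{22ND^2}{f_0(\gamma C)^k}\le\frac12 .$$
Le Cam's inequality completes the proof. ∎

We also need the bound
$$R_N^+\ge R_N^\pm\gtrsim N^{-1/2}.\tag{15}$$
To see it, take two absorbing states with rewards 0 and 1, so that $w\equiv1$ and $q$ is known. Apply Le Cam's inequality with initial probabilities $1/2\pm c/\sqrt N$.

### Proof of Theorem 2

Put
$$\sigma_k=\sqrt{(\gamma C)^k/N},\qquad b_k=\min\{\gamma^k\varepsilon_w,\ \gamma^{k/2}\varepsilon_w\varepsilon_q\},\qquad k^*=\min\{k\ge0:b_k\le\sigma_k\}.$$
The inequality $b_k\le\sigma_k$ holds exactly when $(C/\gamma)^{k/2}\ge\sqrt N\varepsilon_w$ or $C^{k/2}\ge\sqrt N\varepsilon_w\varepsilon_q$. Hence $\sigma_{k^*}$ has the order stated in (4).

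**Upper bound.** By Lemma 1(i), Lemma 1(iv) and Lemma 2, $\hat\rho_k$ has error $\lesssim b_k+\sigma_k$. Take $k=k^*$.

**Lower bound.** If $k^*\le1$, use (15). Otherwise put $k=k^*-1$, so that $\sigma_k<b_k$.

Apply Lemma 4 with $\omega=1$ and $f_j=c_0$. Let $\mathcal H=\{\pm1\}$, let $\lambda_0$ have mean $\alpha$, and let the other $\lambda_j$ be uniform. Take $y(h)=gh$, where
$$\alpha=c\,\varepsilon_w,\qquad g=\frac{c\,\sigma_k}{\gamma^k\varepsilon_w}\le c\min\{1,\gamma^{-k/2}\varepsilon_q\}.$$
The bounds in (13) are $\lesssim\alpha^2$ and $\lesssim\gamma^kg^2$. For small $c$ they are at most $\varepsilon_w^2$ and $\varepsilon_q^2$.

The ratio equals $(1+\alpha h)/(1+\alpha\kappa^th)$ at *in* states and equals one elsewhere. So it lies in $[1/K,K]$ for small $c$. Finally, $D=c_0c^2\sigma_k$ meets the condition of Lemma 4. Lemma 3 gives $R_N^\pm\gtrsim\sigma_k\asymp\sigma_{k^*}$. ∎

### Proof of Theorem 3

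**Upper bound.** If $\varepsilon_w\varepsilon_q\le2\bar R$, use DRL. Otherwise, put
$$u_\ell=4N\bar R^2(\gamma C)^{-\ell},\qquad L=\min\{\ell:u_\ell\le\varepsilon_w\}.$$
Here $4\le u_0\le N$ and $\varepsilon_w\ge N^{-1/2}$, so $1\le L\lesssim\log N$. For $\ell<L$, set $\tau_\ell=u_\ell$ if $u_\ell\le1$, and $\tau_\ell=\infty$ otherwise. Set $\tau_L=0$.

For $1\le\ell\le L$ we have $m_\ell\le2u_{\ell-1}=2\gamma Cu_\ell$. Lemma 2 therefore bounds the standard deviation by $O(L\bar R)$.

For the bias, fix $\ell$ with $\tau_\ell<\infty$. Then $\ell\ge1$. Evaluate the minimum in (5) at $k=\ell$ and $\omega=\max(u_\ell,\varepsilon_w)$. Its first two entries exceed $\bar R$, so one of the last three is at most $\bar R$.

- If the third is, set $z_\ell=1$ and use Lemma 1(i).
- If the fourth is, set $z_\ell=0$ and use Lemma 1(iii), with $m_\ell\lesssim\omega$.
- If the fifth is and $\ell<L$, set $z_\ell=1$ and use Lemma 1(ii), with $\tau_\ell=\omega$.

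When $\ell=L$ we have $\omega=\varepsilon_w$, so the fifth entry is at least the third. These cases are therefore exhaustive. Each gives $|B_\ell|\lesssim\bar R$, and the total bias is $O(L\bar R)$.

**Lower bound.** By (15), assume $\bar R>3N^{-1/2}$. Choose $(k,\omega)$ at which the minimum in (5) has value $D_0\ge\bar R/2$. Since $D_0>N^{-1/2}$, the first entry forces $k\ge1$ and the third forces $k\lesssim\log N$.

We apply Lemmas 3 and 4 with
$$D=cD_0/k,\qquad x:=\lambda_0y=\frac{D}{\gamma^kc_0\omega}.$$
The first entry of (5) ensures the condition on $D$ for small $c$. It remains to choose labels that respect the nuisance bounds and $|y|\le1/4$. Below, $A$ is a large constant chosen before $c$, and implied constants depend on neither. One of the two summands in the fifth entry is at least $D_0/2$, which gives two cases.

*Case 1: $D_0\le2\sqrt{\gamma^k/\omega}\,\varepsilon_w\varepsilon_q$.* Use the sign labels from the proof of Theorem 2, with
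$$\alpha=\frac{\varepsilon_w}{A\omega\sqrt k},\qquad g=\frac x\alpha,\qquad f_j=c_0\max(\omega,\gamma^j)\quad(j\ge1).$$
Since $\omega\ge\varepsilon_w$, we have $\alpha\le1/A$, so $\lambda_0\le K\lambda_j$. The third entry of (5) gives
$$g\lesssim\frac{AcD_0}{\sqrt k\,\gamma^k\varepsilon_w}\le Ac .$$
By (13),
$$\|\hat w-w\|^2\lesssim k\omega^2\alpha^2=\varepsilon_w^2/A^2,$$
$$\|\hat q-q\|^2\lesssim\gamma^{2k}g^2\big(k+\omega\gamma^{-k}\big)\lesssim\frac{A^2c^2D_0^2}{\varepsilon_w^2}\big(1+\omega\gamma^{-k}\big)\lesssim A^2c^2\varepsilon_q^2 .$$
The last step uses the second entry of (5) and the case assumption.

*Case 2: $D_0\le2\gamma^k\varepsilon_w^2/\omega$.* Let $\mathcal H=\{0,\dots,k\}$. For $j\ge1$ define
$$e_j=\max\Big\{\omega,\frac{Ak\gamma^j\omega^2}{\varepsilon_w^2}\Big\},\qquad f_j=c_0\min(1,e_j),\qquad \alpha_j=c_0\min(1,1/e_j).$$
Then $f_j/\alpha_j=e_j$, and $\alpha_j$ is nondecreasing in $j$.

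Let $\lambda_0$ be the point mass at $0$. Let $\lambda_j$ put mass $\alpha_j$ at $j$ and the rest at $0$. Set
$$y(0)=x,\qquad y(j)=-x(1-\alpha_j)/\alpha_j .$$
For $j\ge1$ we have $\lambda_jy=0$ and $\lambda_0\le K\lambda_j$. We also have $\chi^2(\lambda_0\|\lambda_j)\le2\alpha_j$ and $\lambda_j(y^2)\le x^2/\alpha_j$. The case assumption gives
$$\|y\|_\infty\le\frac{x}{\alpha_1}\lesssim\frac{xAk\omega^2}{\varepsilon_w^2}\lesssim Ac .$$
By (13),
$$\|\hat w-w\|^2\lesssim\omega^2\sum_{t=1}^k\frac{\gamma^t}{e_t}\le\frac{\varepsilon_w^2}{A},$$
$$\|\hat q-q\|^2\lesssim\gamma^{2k}x^2\Big(\omega\gamma^{-k}+\frac{Ak^2\omega^2}{\varepsilon_w^2}\Big)\lesssim c^2D_0^2\Big(\frac1{\gamma^k\omega}+\frac A{\varepsilon_w^2}\Big)\lesssim Ac^2\varepsilon_q^2 .$$
The last step uses the fourth and second entries of (5).

In both cases, taking $A$ large and then $c$ small satisfies every constraint. Hence $R_N^+\ge D/2\gtrsim\bar R/\log N$. ∎

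### Proof of Corollary 1

For (a), the hypothesis implies $\gamma^2C>1$. Let $k$ be the largest integer with $\gamma^k\ge\max(\varepsilon_w,\varepsilon_q)$, and put $\omega=\gamma^k$. The last four entries of (5) are at least $\varepsilon_w\varepsilon_q$. The first is $\sqrt{(\gamma^2C)^k/N}$, which is $\gtrsim\varepsilon_w\varepsilon_q$ by hypothesis. Apply Theorem 3.

For (b), Lemmas 1(i) and 2 bound the error of $\hat\rho_k$ by a constant times $\gamma^k\varepsilon_w+\sigma_k$. Optimizing over $k$ gives
$$R_N^+\lesssim N^{-1/2+(1/2-x_w)\beta_2}.$$
Under the hypothesis, this exponent is strictly smaller than $-(x_w+x_q)$. ∎
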